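# The cost of an unknown step size in randomized algorithms for parameter-dependent linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

The gradient-based randomized algorithm for a parameter-dependent linear matrix inequality makes at most $\rho^2$ updates, $\rho=R/r$, if the solution set contains a ball of radius $r$ within distance $R$ of the initial point and $r$ is supplied as the step size. This paper studies the worst-case number of updates when $r$ is only known to lie in $[1,\Gamma]$ and the number of variables is unrestricted. (i) Every deterministic step-size rule needs at least of order $\rho^2\ln\Gamma/\ln(\rho\ln\Gamma)$ updates. (ii) If restarts from earlier points and randomization are allowed, the optimal order is the product $\rho^2\ln\ln\Gamma$. (iii) Among all methods, the optimal order is the sum $\rho^2+\ln\ln\Gamma$, and it is attained without knowledge of $r$, $R$, or $\Gamma$. When each iteration tests one point against one fresh sample, the optimal expected number of iterations for a probabilistic solution is of order $(\rho^2+\ln\ln\Gamma+\ln(1/\delta))/\epsilon$. For Lipschitz convex minimization with exact subgradients, the same method attains the optimally tuned rate, up to an absolute constant, after a doubly logarithmic number of steps.

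**Keywords:** randomized algorithms, parameter-dependent linear matrix inequalities, step size, lower bounds, parameter-free optimization, stopping rules.

## 1. Introduction

Polyak and Tempo [17] and Calafiore and Polyak [3] solve a parameter-dependent linear matrix inequality (LMI) by sampling the parameter and taking a subgradient step whenever the sampled inequality fails. Their step size is the radius $r$ of a ball of solutions. If that ball lies within distance $R$ of the initial point, at most $\rho^2=R^2/r^2$ updates occur.

Oishi [15] lists the choice of $r$ as the first difficulty of this algorithm. His stopping rule makes a wrong choice harmless, because a run then ends either with a probabilistic solution or with the conclusion that no such ball exists for the chosen $r$ and $R$. In the latter case, however, the user has to guess again. We ask what this guessing must cost when $r$ is known only up to a factor $\Gamma$.

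The first contribution of this paper is a pair of lower bounds for tuning. A deterministic step-size rule, however it uses the history, loses a factor of order at least $\ln\Gamma/\ln(\rho\ln\Gamma)$. A scheme that may also restart from earlier points, interleave runs, and randomize still loses a factor of order $\ln\ln\Gamma$. The second bound is tight.

The second contribution is that this loss is not inherent in the problem. We construct a method that makes $\mathrm O(\rho^2+\ln\ln\Gamma)$ updates, and this order is optimal among all methods. The search for the scale, which alone requires about $\ln\ln\Gamma$ comparisons, is thus carried out at constant amortized cost per comparison. With a stopping rule, we also obtain the optimal order of the expected number of iterations.

In the feasibility literature, an unknown $r$ is usually replaced by a slowly vanishing sequence [16], which is a step-size rule in our sense. Renegar and Zhou [18] avoid $r$ by accepting a tolerance in the constraint values. The closest results come from parameter-free convex optimization, where the distance to a minimizer is known only up to a factor $\Gamma$. The rules of [9, 11, 13] have nonasymptotic guarantees that lose powers of $\ln\Gamma$. In [9] the loss disappears asymptotically, after a time that depends on the function. The best uniform guarantee known to us is that of Carmon and Hinder [4], whose bisection multiplies the number of steps by $\ln\ln\Gamma$. They proved in [5] that this factor is necessary with stochastic subgradients. For exact subgradients, the doubly logarithmic lower bound of [13] concerns a number of steps that is itself of order $\ln\ln\Gamma$. We show that the factor disappears once the number of steps exceeds a constant multiple of this quantity.

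Our method borrows several devices from online learning:

- one subgradient shared by many step sizes through a tilted average [20];
- second-order multiplicative weights [6];
- separate treatment of direction and length [7];
- auxiliary learners on dyadic time intervals [8, 10].

Its search for the scale resembles binary search with one-sided lies [19].

Section 2 fixes the model, and Section 3 gives the lower bounds for tuning. Section 4 combines finitely many step sizes, and Section 5 presents the optimal method. Stopping is treated in Section 6 and minimization in Section 7. Section 8 is the conclusion. Proofs are in the appendices.

The symbol $\|\cdot\|$ is the Euclidean norm, $\overline\lambda[A]$ is the largest eigenvalue of a symmetric matrix $A$, and $A\prec O$ means $\overline\lambda[A]<0$. We write $(t)_+=\max\{t,0\}$. The letters $c$ and $C$ denote positive absolute constants that may change from one statement to another.

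## 2. Problem

Let $V(x,\theta)$ be a symmetric matrix that is affine in $x\in\mathbb R^n$ and measurable in $\theta\in\Theta$. Let $P$ be a probability measure on $\Theta$. The solution set is
$$S=\{x: V(x,\theta)\prec O\text{ for all }\theta\in\Theta\}.$$
Following [15], we call $x$ a *probabilistic solution* if $P\{\theta:V(x,\theta)\prec O\}>1-\epsilon$.

The initial point is the origin. The LMI is *$(r,R)$-feasible* if $S$ contains an open ball of radius $r$ whose center $x^*$ satisfies $\|x^*\|+r\le R$. We write $\mathcal F(\rho,\Gamma)$ for the class of LMIs, in any number of variables, that are $(r,\rho r)$-feasible for some $r\in[1,\Gamma]$. Whenever this class appears, we assume $\rho\ge10$ and $\Gamma\ge64$.

One iteration consists of a *test* at a point $x$. It draws a fresh $\theta$ from $P$ and returns only $\lambda=\overline\lambda[V(x,\theta)]$ and a subgradient $d$ of this function of $x$. Our lower bounds use diagonal LMIs, for which $d$ is the gradient of the first maximal diagonal entry.

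A *method* starts with a candidate $x^{[0]}$ and keeps testing $x^{[\ell]}$ until it receives some $\lambda^{[\ell]}\ge0$ with a subgradient $d^{[\ell]}$. It then chooses $x^{[\ell+1]}$, and this event is an *update*.

**Problem 1.** Find the smallest worst-case number of updates on $\mathcal F(\rho,\Gamma)$. □

Suppose that a test at $x$ returns $\lambda\ge0$. Then $d^{\mathrm T}(y-x)<0$ for every $y\in S$. If $d=0$, the set $S$ is empty and we stop with no output. Otherwise we call the unit vector $g=-d/\|d\|$ a *cut* at $x$. For an $(r,R)$-feasible LMI, every cut satisfies
$$g^{\mathrm T}(x^*-x)\ge r. \tag{1}$$
To *request a cut* at $x$ means to hold $x$ as the candidate until the next update. A request at a solution is never answered. Our upper bounds on updates use only (1) and $\|x^*\|+r\le R$, so they hold for every sequence of samples.

## 3. Limits of step-size tuning

We consider two classes of methods, both with $x^{[0]}=0$. A *single-run method* has the form
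$$x^{[\ell+1]}=x^{[\ell]}-\alpha d^{[\ell]},$$
where $\alpha\in\mathbb R$ is an arbitrary function of the history. The gradient-based algorithms of [15] are of this form. A *multi-run method* has the form
$$x^{[\ell+1]}=x^{[i]}-\alpha d^{[j]},\qquad i,j\le\ell,$$
where $i$, $j$, and $\alpha$ may depend on the history and on internal randomness. This class covers trial and error on $r$ and $R$, warm restarts, interleaved runs, and line searches along subgradients.

**Theorem 2.** *The following statements hold even if $\rho$ and $\Gamma$ are given to the method.*

*(a) Every deterministic single-run method makes at least $c\rho^2\ln\Gamma/\ln(\rho\ln\Gamma)$ updates on some LMI in $\mathcal F(\rho,\Gamma)$.*

*(b) For every multi-run method, there is an LMI in $\mathcal F(\rho,\Gamma)$ on which it makes at least $c\rho^2\ln\ln\Gamma$ updates with probability at least $1/2$.*

*In both cases the LMI can be chosen diagonal and independent of $\theta$.*

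The proof is in Appendix A. The solution set in the example is a slice of a thin cone, and a test reveals something about the position of the slice only near the cone. To come near the cone at a new scale, a method has to reset about $\rho^2$ coordinates, two at a time. A single run has the further handicap that it cannot return quickly after a large overshoot.

The next proposition, proved in Appendix B, shows that (b) is tight and that (a) is tight up to its denominator. Its second part adapts the bisection of [4].

**Proposition 3.** *Given $\rho$ and $\Gamma$, there are a deterministic single-run method with at most $C\rho^2\ln\Gamma$ updates and a deterministic multi-run method with at most $C\rho^2\ln\ln\Gamma$ updates on $\mathcal F(\rho,\Gamma)$.*

## 4. Combination of step sizes

To get past Theorem 2, we keep several auxiliary points, called *tracks*, and request a cut at a weighted average of them.

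We first describe the weights. Fix $0<\eta<1/3$. Suppose that each of finitely many tracks has numbers $W_j>0$ and $m_j>0$ with $\sum_j1/m_j\le\eta$. Put $Q=\sum_jW_j/m_j$ and define a probability vector $\pi$ by
$$\pi_j\propto W_j/m_j\quad\text{if }W_j\ge Q,\qquad \pi_j=0\quad\text{otherwise}. \tag{2}$$
After a cut has produced numbers $z_j\ge0$, we set
$$W_j:=W_j\exp\frac{1-3\eta-z_j^2}{4m_j}. \tag{3}$$
The number $z_j^2$ will measure the progress of track $j$, so weight moves to the tracks that have progressed least.

The following algorithm takes step sizes $s_1,\dots,s_J>0$ as input.

**Algorithm 4.**

0. Set $y_j:=0$, $W_j:=1$, and $m_j:=J/\eta$ for $j=1,\dots,J$.
1. Compute $\pi$ by (2) and request a cut $g$ at
$$x=\frac{\sum_j(\pi_j/s_j)\,y_j}{\sum_j\pi_j/s_j}.$$
2. For every $j$, set $z_j:=\big(1+g^{\mathrm T}(x-y_j)/s_j\big)_+$ and $y_j:=y_j+s_jz_jg$, and apply (3). Return to Step 1. □

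**Theorem 5.** *If the LMI is $(r,R)$-feasible and $s_j\le r$, the number of updates of Algorithm 4 is at most*
$$\frac1{1-3\eta}\Big(\frac{R^2}{s_j^2}+\frac{4J\ln J}{\eta}\Big).$$

See Appendix C for the proof. Carrying $J$ step sizes therefore adds a term independent of $R/r$.

**Remark 6.** Take as step sizes the powers of $1+\eta$ in $[1,\Gamma]$. The bound becomes $(1+\eta)^2\rho^2/(1-3\eta)$ plus a term depending only on $\eta$ and $\Gamma$. The leading coefficient is thus arbitrarily close to one, which is the coefficient in [15] for known $r$. □

## 5. Search for the scale

Algorithm 4 needs about $\ln\Gamma$ step sizes to cover $[1,\Gamma]$. We now reduce the additive term to $\ln\ln\Gamma$ and remove all prior knowledge.

We place the candidate at a multiple of a direction $w$, with length at most $2^{b-1}$. There are two outcomes. If the cut points along $w$, we learn that $2^b$ is not much larger than $R$. Otherwise we can use the cut to improve $w$, but the improvement is justified only if $2^b\le r$. We therefore keep improvements on provisional tracks and accept them once the lower end of the search has caught up with the exponents used. The order of the search ensures that few cuts remain unaccepted. The weights ensure linear total progress in the stretches between those cuts.

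The algorithm works in stages $N=1,2,4,\dots$. Stage $N$ has at most $T=10^7N$ rounds, uses $\eta=1/6$, and maintains the following data.

- A list of consecutive intervals with integer endpoints, covering $[a,2^N]$. The first interval is always denoted by $[a,b]$.
- A reference pair $(w_0,h_0)\in\mathbb R^n\times\mathbb R$.
- Tracks $j=1,2,\dots$, each with a pair $(w_j,h_j)$, a weight $W_j$, and an exponent $e_j$.

Let $2^i$ be the largest power of two dividing $j$. Track $j$ has $m_j=6(i+1)(i+2)$. It is *active* in the rounds $j\le t<j+2^i$ and *stored* in the rounds $j\le t<j+6\cdot2^i$. For each $i$, at most one track is active at a time. Hence $\sum1/m_j\le1/6$ over the active tracks.

**Algorithm 7.** For $N=1,2,4,\dots$, perform the following steps.

0. Let the list consist of $[-2^N,2^N]$. Set $(w_0,h_0):=(0,0)$ and $t:=1$.
1. Create track $t$ with $(w_t,h_t):=(w_0,h_0)$, $W_t:=1$, and $e_t:=-\infty$. Compute $\pi$ by (2) on the active tracks and set $w:=\sum_j\pi_jw_j$.
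2. Request a cut $g$ at $2^bw/(4\sqrt T)$.

   Case 1: $g^{\mathrm T}w\ge1$. Delete the first interval. If the list is now empty, set $a:=2^N$ and go to Step 6. Otherwise repeat Step 2.

   Case 2: $g^{\mathrm T}w<1$. Go to Step 3.
3. For each active track, put $z_j:=(2-g^{\mathrm T}w_j)_+$, apply (3), and set
$$w_j:=w_j+z_jg,\qquad h_j:=h_j+z_j^2,\qquad e_j:=\max\{e_j,b\}.$$
4. Among the reference pair and the pairs of stored tracks with $e_j\le a+1$, choose one with the largest second component. Copy it into the reference pair.
5. If $b-a\ge2$, split the first interval into its two halves. If $t<T$, set $t:=t+1$ and return to Step 1.
6. Run Algorithm 4 for $T$ updates with the step sizes $2^{a-i}$, $i=0,\dots,\lceil\log_2(4T)\rceil$. □

The next theorem answers Problem 1. Its proof is in Appendix D.

**Theorem 8.** *(a) There is an absolute constant $C_1\ge1$ such that, on every $(r,R)$-feasible LMI, Algorithm 7 makes at most*
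$$M(r,R):=C_1\Big(\frac{R^2}{r^2}+\ln(2+|\ln r|)\Big)$$
*updates. In particular, it makes at most $C(\rho^2+\ln\ln\Gamma)$ updates on $\mathcal F(\rho,\Gamma)$.*

*(b) For every method, even a randomized one that knows $\rho$ and $\Gamma$, there is an LMI in $\mathcal F(\rho,\Gamma)$ on which it makes at least $c(\rho^2+\ln\ln\Gamma)$ updates with probability at least $1/2$.*

The term $\rho^2$ in (b) is classical [2, 14], and the other term is a binary-search bound. The new point is that their sum is attained.

**Remark 9.** Stage $N$ stores $\mathrm O(\ln T)$ vectors, since at most three tracks are stored for each $i$. The constants have not been optimized, and the candidates can be extremely large or small. The theorem counts updates in real arithmetic and makes no claim about bit complexity. For moderate $\Gamma$, Algorithm 4 is the natural choice. □

## 6. Stopping rule

The stopping rule of [15], or a validation scheme from [1], can be attached to Algorithm 7. To obtain the optimal order, we use a variant of the conversion from mistake bounds to sample bounds due to Littlestone [12].

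Choose $\epsilon,\delta\in(0,1)$ and a limit $\overline\ell\in\{1,2,\dots,\infty\}$ on the number of updates. Put $K_i=2^i\lceil(8/\epsilon)\ln(2/\delta)\rceil$.

**Algorithm 10.** For $i=0,1,\dots$, perform the following steps.

1. Continue Algorithm 7 for $K_i$ tests. If its total number of updates reaches $\overline\ell$, stop with no output.
2. Select one of these $K_i$ tests uniformly at random and let $x$ be its candidate. Test $x$ another $K_i$ times, without passing the results to Algorithm 7. If at most $\epsilon K_i/2$ of the results are nonnegative, stop and output $x$. □

**Theorem 11.** *Let $M=\min\{\overline\ell,M(r,R)\}$ if the LMI is $(r,R)$-feasible, and let $M=\overline\ell$ if there is no such pair. Algorithm 10 has the following properties.*

*(a) Its expected number of iterations is at most $C(M+\ln(2/\delta))/\epsilon$.*

*(b) If it stops with no output, the LMI is not $(r,R)$-feasible for any pair with $M(r,R)<\overline\ell$.*

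*(c) With probability at least $1-\delta$, any point that it outputs is a probabilistic solution.*

With $\overline\ell=\infty$, this algorithm is optimal on $\mathcal F(\rho,\Gamma)$ up to a constant factor.

**Theorem 12.** *Let $\epsilon\le1/2$ and $\delta\le1/8$. Suppose that a randomized algorithm accesses the LMI only through tests and outputs a probabilistic solution with probability at least $1-\delta$ on every member of $\mathcal F(\rho,\Gamma)$. Then its worst-case expected number of iterations on this class is at least*
$$\frac c\epsilon\Big(\rho^2+\ln\ln\Gamma+\ln\frac1\delta\Big).$$

Both theorems are proved in Appendix E.

**Remark 13.** The bound in [15] is of order $(\rho^2/\epsilon)\ln(\rho/\delta)$ and requires $r$, but it holds in every execution. Theorem 11 (a) is a bound in expectation. The negative answer in [15] excludes one chosen pair $(r,R)$, while Theorem 11 (b) covers a range of scales that is doubly exponential in $\overline\ell$. Theorem 12 does not cover algorithms that store a sample and test it again. □

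## 7. Optimization

Algorithm 7 also applies to a convex function $f:\mathbb R^n\to\mathbb R$. A request at $x$ is answered by $g=-d/\|d\|$, where $d$ is an exact subgradient of $f$ at $x$. If $d=0$, we have a minimizer and keep it.

**Theorem 14.** *(a) Let $x^*\ne0$ and $D=\|x^*\|$. Suppose that $f$ is $G$-Lipschitz on the closed ball of radius $D$ about $x^*$. For every $K\ge C\ln(2+|\ln D|)$, the candidates of Algorithm 7 satisfy*
$$\min_{\ell<K}f(x^{[\ell]})-f(x^*)\le C\,\frac{GD}{\sqrt K}.$$

*(b) Consider any deterministic algorithm that makes $K\ge1$ evaluations of $f$ and a subgradient. There is a $1$-Lipschitz convex function on $\mathbb R$, with minimizer $D\ge1$ and $\ln(2+\ln D)\le CK$, on which the output of the algorithm has error at least $D/2$.*

The proof is in Appendix F. The algorithm in (a) knows none of $G$, $D$, and $K$. The rate $GD/\sqrt K$ is optimal in high dimension even when all three are known [14]. Statement (a) thus removes the factor $\sqrt{\ln\ln\Gamma}$ from the error bound of [4] in the exact case, and (b) shows that its condition on $K$ has the right order.

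## 8. Conclusion

An unknown step size multiplies the number of updates by at least order $\ln\ln\Gamma$ as long as each candidate is one subgradient step from an earlier one. With averaged and rescaled candidates, the optimal cost is an additive term of that order. We do not know whether the leading coefficient of Remark 6 and the doubly logarithmic term of Theorem 8 can be achieved together.

## A. Proof of Theorem 2

Put $n=\lfloor(\rho-1)^2/9\rfloor\ge9$ and $L=\lfloor\log_4\Gamma\rfloor+1\ge4$. For $q\in\{0,\dots,L-1\}$, let $F_q(t)$ be the diagonal matrix with the entries
$$A_i(t)=\tfrac18\,16^{-i}(4^i-t)\quad(0\le i\le q),\qquad B_i(t)=\tfrac18\,16^{i-L}(t-4^i)\quad(q<i\le L),$$
in increasing order of $i$. Then $F_q(t)\prec O$ exactly when $4^q<t<4^{q+1}$. Let $U_q(x)$ be the diagonal matrix with the entries $x_i-2x_j$ for $i\ne j$, $i,j\le n$, followed by those of $F_q(x_1)$.

The solution sets of the $U_q$ are disjoint. That of $U_q$ contains the open ball of radius $4^q$ about $3\cdot4^q(1,\dots,1)$, because $3/\sqrt5>1$. Since $3\sqrt n+1\le\rho$, we have $U_q\in\mathcal F(\rho,\Gamma)$.

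The *level* of $t>0$ is $\lfloor\log_4t\rfloor$. Call $x$ *balanced* if $x_1>1/2$ and $x_1/4<x_i<4x_1$ for all $i\le n$. The level of a balanced point is that of $x_1$. Every solution of $U_q$ is balanced and has level $q$.

**Lemma 15.** *The result of a test of $F_q$ at $t\le1/2$ does not depend on $q$. At $t>1/2$ of level $k$, it depends on $q$ only through which of the five cases*
$$q\le k-2,\qquad q=k-1,\qquad q=k,\qquad q=k+1,\qquad q\ge k+2$$
*holds. The same is true of $U_q$ at a balanced point of level $k$. At any other point, the result for $U_q$ does not depend on $q$.*

*Proof.* Direct comparison gives $A_i(t)>A_{i+1}(t)$ for $t\le4^i/2$, and $B_i(t)>B_{i-1}(t)$ for $t\ge2\cdot4^i$. Hence $A_0$ is the unique maximal entry of $F_q$ when $t\le1/2$.

Let $t>1/2$ have level $k$. If $q\ge k+2$, all entries $B_i$ are negative and the maximal entries are among $A_0,\dots,A_{k+2}$. If $q\le k-2$, all entries $A_i$ are negative and the maximal entries are among the $B_i$ with $i\ge\min\{k-1,L\}$. In either case, the entries named are present for every such $q$. This proves the claims on $F_q$, and those on $U_q$ at balanced points and at points with $x_1\le1/2$.

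Finally, suppose that $x_1>1/2$ and $x$ is not balanced. Then some entry $x_i-2x_j$ is at least $x_1/2$, whereas every entry of $F_q(x_1)$ is at most $x_1/4$. □

**Lemma 16.** *If a multi-run method is applied to $U_q$, the balanced points among $x^{[0]},\dots,x^{[T]}$ have at most $6T/n$ distinct levels.*

*Proof.* Each subgradient has at most two nonzero components. Hence at most $2T$ pairs $(i,v)$ with $v\ne0$ occur as an index and the corresponding coordinate of a candidate. A balanced point of level $k$ contains $n$ such pairs with the level of $v$ in $\{k-1,k,k+1\}$. Each pair serves at most three values of $k$. □

**Proof of (b).** Fix the internal randomness and follow the method through the test at $x^{[T]}$, or to the first solution. By Lemma 15, the runs for different $q$ can separate only at a balanced point of a new level, and then in at most five ways. By Lemma 16, there are at most $5^{6T/n}$ different sequences of candidates and results.

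A sequence containing a negative result belongs to only one $q$. For uniformly random $q$, the probability of at most $T$ updates is therefore at most $5^{6T/n}/L$. This is at most $1/2$ for $T=\lfloor(n/6)\log_5(L/2)\rfloor$. Averaging gives a value of $q$ with the required property.

**Proof of (a).** Suppose that the method makes at most $T$ updates on every member of $\mathcal F(\rho,\Gamma)$. We work in $\mathbb R^{n+T}$ and denote the extra coordinate vectors by $v_1,\dots,v_T$. Put
$$\gamma=\frac1{4(T+1)},\qquad H=\lceil\log_4(2\rho/\gamma^2)\rceil .$$
Consider the run on $U_{L-1}$ up to its first solution. All its candidates are orthogonal to the $v_i$.

We claim that, whenever $0\le q\le L-H-2$, this run has a balanced candidate with level in $\{q-1,\dots,q+H\}$. Granting the claim, take $\lfloor L/(H+2)\rfloor$ disjoint windows of this kind in $\{-1,\dots,L-2\}$. Together with the level $L-1$ of the solution, they give more than $L/(H+2)$ levels. Lemma 16 then yields $6T>nL/(H+2)$. Either $T\ge nL$ or $H+2\le C\ln(\rho L)$, and (a) follows in both cases.

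Suppose that the claim fails for some $q$. Since $(1+4\gamma)^{T+1}<4$, the interval $[4^{q+H},4^{q+H+1})$ contains $T+1$ disjoint intervals of the form $[\beta,(1+4\gamma)\beta)$. Choose one that contains the norm of no candidate. Let $\tau\ge1$ be the first index with $\|x^{[\tau]}\|\ge\beta$. It exists because the solution has norm above $4^{L-1}$, and
$$\|x^{[\tau]}\|\ge(1+4\gamma)\beta .$$
Balanced candidates before $\tau$ have level at most $q+H$, hence at most $q-2$. By Lemma 15, the run on $U_q$ also produces $x^{[0]},\dots,x^{[\tau]}$.

We now append entries to $U_q$ so that the run cannot come back. For $j=\tau,\dots,T$ in turn, set
$$u_j=\gamma^2\frac{x^{[j]}}{\|x^{[j]}\|}-v_j,\qquad E_j(x)=3\gamma^{\,j-T-3}\big(u_j^{\mathrm T}x-\gamma^2\beta\big).$$
Append $E_j$, answer the test at $x^{[j]}$ according to the entries present, and let $x^{[j+1]}$ be the method's response. We show inductively that
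$$\|x^{[j]}\|\ge\beta/(1-\gamma),\qquad v_i^{\mathrm T}x^{[j]}=0\quad(i\ge j). \tag{4}$$

This holds for $j=\tau$. Given (4), we have
$$E_j(x^{[j]})\ge3\gamma^{\,j-T}\|x^{[j]}\|\ge3\|x^{[j]}\|,$$
which exceeds every entry of $U_q(x^{[j]})$. The subgradient is therefore a multiple of one of $u_\tau,\dots,u_j$. Since the method is single-run, $x^{[j+1]}=x^{[\tau]}+\sum_{i=\tau}^j\xi_iu_i$ for some real vector $\xi$. Thus
$$\|x^{[j+1]}\|\ge\sqrt{\|x^{[\tau]}\|^2+\|\xi\|^2}-\gamma^2\sqrt T\,\|\xi\|\ge(1-\gamma)(1+4\gamma)\beta\ge\frac\beta{1-\gamma}.$$
The orthogonality in (4) also persists, which completes the induction.

The appended entries do not change earlier results. They are negative at the candidates before $\tau$, where $\lambda\ge0$. For $i>j\ge\tau$, (4) gives
$$E_i(x^{[j]})<3\gamma^{\,i-T-1}\|x^{[j]}\|\le E_j(x^{[j]}).$$
On the ball of solutions of $U_q$, we have $u_j^{\mathrm T}x<2\rho4^q\le\gamma^2\beta$. Hence the enlarged LMI belongs to $\mathcal F(\rho,\Gamma)$. It causes at least $T+1$ updates, a contradiction. □

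## B. Proof of Proposition 3

Put $T=\lceil4\rho^2\rceil$. By (1), a step from $x$ to $x+sg$ decreases $\|x-x^*\|^2$ by at least $2rs-s^2$.

For a single run, use $s=1,2,4,\dots$ for $T$ updates each. The distance to $x^*$ does not increase while $s\le r$. For $s\in(r/2,r]$, its square decreases by more than $r^2/4$ per update. The $T$ updates with this $s$ therefore cannot all occur.

For multiple runs, start each run at the origin. Suppose that a run with step $s$ completes $T$ updates and ends at $x$, and write $\|x\|=ys\sqrt T$. From $\|x-x^*\|^2\le\|x^*\|^2-T(2rs-s^2)$ and $\|x^*\|\le r\sqrt T/2$, we obtain
$$(y^2-1)s\le(y-2)r .$$
Hence $y\le1$ implies $s>r$, and $y>1$ implies $s<r/2$. Use this comparison in a binary search over the powers of two in $[1,\Gamma]$. The power in $(r/2,r]$ is never eliminated and its run is never completed. Only $\mathrm O(\ln\ln\Gamma)$ runs are started. □

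## C. Proof of Theorem 5

**Lemma 17.** *The vector $\pi$ in (2) is well defined. If $z_j\ge0$ and $\sum_j\pi_jz_j\ge1$, the update (3) does not increase $\sum_jW_j$.*

*Proof.* The indices with $W_j<Q$ contribute at most $Q\sum_j1/m_j\le\eta Q$ to $Q$. The others contribute at least $(1-\eta)Q>0$, so $\pi$ is well defined.

Put $\hat z_j=\min\{z_j,m_j\}$. We have
$$\sum_j\frac{W_j}{m_j}\hat z_j\ge(1-\eta)Q. \tag{5}$$
Indeed, if $z_j\ge m_j$ for some $j$ with $\pi_j>0$, that term alone equals $W_j\ge Q$. Otherwise (5) follows from $\sum_j\pi_jz_j\ge1$.

Let $p_j=(1-\eta-\hat z_j)/(2m_j)\ge-1/2$. Then (5) says that $\sum_jW_j(1+p_j)\le\sum_jW_j$. We use $\ln(1+p)\ge p-p^2$ for $p\ge-1/2$, together with
$$(1-\eta-\hat z_j)^2/m_j\le2\eta(1-\hat z_j)^2+2\eta^3\le(1-\hat z_j)^2+\eta .$$
These give
$$4m_j\ln(1+p_j)\ge2(1-\eta-\hat z_j)-(1-\hat z_j)^2-\eta=1-3\eta-\hat z_j^{\,2}.$$
Since $\hat z_j\le z_j$, the factor in (3) is at most $1+p_j$. □

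In Algorithm 4, the candidate satisfies $\sum_j\pi_j(x-y_j)/s_j=0$, so $\sum_j\pi_jz_j\ge1$. By the lemma, $W_j\le J$ at all times. After $\ell$ updates this reads
$$(1-3\eta)\ell-\sum z_j^2\le(4J/\eta)\ln J,$$
where the sum runs over the updates.

Step 2 projects $y_j$ onto the half space $\{y:g^{\mathrm T}(y-x)\ge s_j\}$. If $s_j\le r$, this half space contains $x^*$ by (1). Then $\|y_j-x^*\|^2$ decreases by at least $s_j^2z_j^2$. Thus $\sum z_j^2\le R^2/s_j^2$, and the theorem follows. □

## D. Proof of Theorem 8

The first lemma holds for arbitrary unit vectors $g$.

**Lemma 18.** *If stage $N$ completes its $T$ rounds, then $h_0>16N$ at the end.*

*Proof.* Let $[a_t,b_t]$ be the first interval at Step 3 of round $t$. The sequence $a_t$ is nondecreasing. An endpoint stays in the list until $a$ reaches it, so
$$t<t'\ \text{ and }\ b_t<b_{t'}\quad\Longrightarrow\quad b_t\le a_{t'}. \tag{6}$$

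Call round $t$ *exceptional* if $b_t>a_T+1$ or $t=T$. In the first case, $[a_t,b_t]$ has length at least two, contains $[a_T,a_T+1]$, and is split in that round. Repeated halving of $[-2^N,2^N]$ produces only $N+1$ such intervals, and each is split at most once. There are thus at most $N+2$ exceptional rounds. The other rounds form at most $N+2$ maximal blocks, each followed by an exceptional round.

Consider a block of length $A\ge3$, followed by the exceptional round $t'$. Every round $t$ of the block satisfies
$$b_t\le a_{t'}+1. \tag{7}$$
For $t'=T$, this holds because $t$ is not exceptional. Otherwise $b_t\le a_T+1<b_{t'}$, and (6) applies.

Choose $i$ with $3\cdot2^i\le A<6\cdot2^i$. Among the first $2^{i+1}$ rounds of the block there is an odd multiple $j$ of $2^i$. All active rounds of track $j$ lie in the block, and the track is still stored in round $t'$. By (7), it is eligible in Step 4 of that round. The track started as a copy of the reference pair, and $h_0$ never decreases. Hence, from the start of the block to the end of round $t'$, the number $h_0$ grows by at least the sum $Z_j$ of the values $z_j^2$ of this track.

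Let $W_j$ now denote its final weight. By (3) with $\eta=1/6$,
$$Z_j=2^{i-1}-4m_j\ln W_j .$$
The inequality $\ln W\le W/(192m_j)+\ln(192m_j)$ gives
$$4m_j\ln W_j\le\frac{W_j}{48}+4m_j\ln(192m_j)\le\frac{W_j}{48}+\frac{2^i}8+10^5 .$$
For the last step, recall that $m_j=6(i+1)(i+2)$. The difference $4m_j\ln(192m_j)-2^i/8$ is largest at $i=17$, where it is below $9\cdot10^4$. Since $2^i>A/6$, we obtain
$$Z_j\ge\frac A{16}-10^5-\frac{W_j}{48}.$$
For a block with $A\le2$, the growth of $h_0$ is trivially at least $A/16-10^5$.

In Step 3 we have $\sum_j\pi_jz_j\ge2-g^{\mathrm T}w>1$, so Lemma 17 applies to the active tracks. Each track is created with weight one, and its weight is frozen once it is inactive. The final weights of all tracks therefore sum to at most $T$. Different blocks use different tracks. Summing over the blocks gives
$$h_0\ge\frac{T-N-2}{16}-10^5(N+2)-\frac T{48}\ge\frac T{24}-3(10^5+1)N>16N.\qquad\square$$

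**Lemma 19.** *Suppose that $R^2/r^2\le N$ and $|\log_2r|\le2^N$. If stage $N$ reaches Step 6, then $r/2<2^a<4Tr$.*

*Proof.* In Case 1 of Step 2, (1) gives $R\ge g^{\mathrm T}x^*>2^b/(4\sqrt T)$, and $b$ becomes the new $a$. Initially $2^a\le r$. Hence $2^a<4\sqrt T R\le4Tr$ throughout the stage.

If the list becomes empty, then $a=2^N$ and $2^a\ge r$. Suppose instead that all $T$ rounds are completed.

Every vector $w_j$, including $w_0$, arises from the origin by at most $T$ projections onto half spaces $\{y:g^{\mathrm T}y\ge2\}$. The number $h_j$ is the sum of the squared lengths of these moves. A projection that moves a point keeps its component orthogonal to $g$ and sets the other component to $2$. It thus increases the squared norm by at most $4$. Consequently $\|w\|\le2\sqrt T$, and the candidate in Step 2 has norm at most $2^{b-1}$.

If $2^b\le r$, it follows from (1) that $g^{\mathrm T}x^*\ge r/2$. The corresponding half space then contains $u=4x^*/r$.

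By Step 4 and the monotonicity of $a$, all projections in the history of $w_0$ have $b\le a+1$. If $2^{a+1}\le r$, all their half spaces contain $u$. Each move then decreases the squared distance to $u$ by at least its own squared length. This gives $h_0\le\|u\|^2\le16N$, contrary to Lemma 18. □

**Proof of (a).** Let $N$ be the first stage satisfying the hypotheses of Lemma 19. If it reaches Step 6, one of the $J\le\log_2T+4$ step sizes lies in $(r/2,r]$. By Theorem 5, Step 6 makes at most $8N+48J\ln J<T$ updates. This stage is therefore never finished.

In any stage, Case 2 occurs at most $T$ times. Case 1 occurs at most $T+1$ times, because the number of deletions is at most one more than the number of splits. With Step 6, a stage makes at most $4T$ updates. The total is at most $8\cdot10^7N$, and $N\le C(R^2/r^2+\ln(2+|\ln r|))$.

**Proof of (b).** We use two families that are independent of $\theta$.

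First, put $n=\lfloor(\rho-1)^2\rfloor$ and take the matrix $\operatorname{diag}(-\sigma_1x_1,\dots,-\sigma_nx_n)$ with independent uniform signs $\sigma_i$. The unit ball about $\sigma$ consists of solutions, so this LMI is in $\mathcal F(\rho,\Gamma)$.

A test at $x$ can be answered as follows. Inspect the signs in decreasing order of $|x_i|$, with ties broken by index, and stop at the first $i$ with $\sigma_ix_i\le0$. Each sign not inspected before ends the inspection with conditional probability at least $1/2$. A test therefore exposes at most two new signs in expectation. A test at a solution exposes all of them. Hence the probability of at most $T$ updates is at most $2(T+1)/n$.

Second, take the one-variable LMI $F_q$ of Appendix A with uniformly random $q$. It also belongs to $\mathcal F(\rho,\Gamma)$. By Lemma 15, a test has at most five possible results. As in Appendix A, the probability of at most $T$ updates is at most $5^{T+1}/L$.

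One of these probabilities is at most $1/2$ whenever $T+1\le\max\{n/4,\log_5(L/2)\}$. Averaging over that family proves (b). □

## E. Proofs of Theorems 11 and 12

**Proof of Theorem 11.** Let $v(x)$ be the probability that a test at $x$ is nonnegative.

(a) Condition on the history before the $i$th pass. The expected sum of $v$ over the tests made in Step 1 equals the expected number of updates there, which is at most $M$. Hence the selected point satisfies
$$\mathrm E\big[v(x)\,;\ \text{Step 2 is reached}\big]\le M/K_i .$$
By Markov's inequality, the algorithm goes on to the next pass with probability at most $2M/(\epsilon K_i)$.

Let $i_0$ be the first index with $K_{i_0}\ge8M/\epsilon$. The passes up to $i_0$ use at most $4K_{i_0}$ tests. Pass $i_0+j$ is reached with probability at most $4^{-j}$ and uses at most $2^{j+1}K_{i_0}$ tests. The expected total is at most $6K_{i_0}\le6\max\{K_0,16M/\epsilon\}$.

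(b) This follows from Theorem 8 (a).

(c) By the Chernoff bound, a point with $v(x)\ge\epsilon$ is accepted in pass $i$ with probability at most $\mathrm e^{-\epsilon K_i/8}\le(\delta/2)^{2^i}$. The sum over $i\ge0$ is at most $\delta$. □

**Proof of Theorem 12.** Let $\overline k$ be the worst-case expected number of tests, and let $P$ be uniform on $[0,1]$. For a parameter-independent LMI $U$, define $V(x,\theta)=U(x)$ if $\theta<\epsilon$, and $V(x,\theta)=-I$ otherwise. The probabilistic solutions of $V$ are exactly the solutions of $U$. Call a test *informative* if $\theta<\epsilon$. The expected number of informative tests is at most $\epsilon\overline k$.

For the sign family of Appendix D, regard the output as one further informative test. A correct output exposes all signs, so $2(\epsilon\overline k+1)\ge7n/8$. Hence $\epsilon\overline k\ge c\rho^2$.

For the family $F_q$, put $j=\lfloor4\epsilon\overline k\rfloor$. With probability at least $5/8$, the output is correct and there are at most $j$ informative tests. For fixed samples and internal randomness, this can happen for at most $5^j$ values of $q$. Hence $5^j\ge5L/8$, and $\epsilon\overline k\ge c\ln\ln\Gamma$.

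Finally, consider the one-variable LMI $V\equiv-1$. The algorithm stops within $2\overline k$ tests with probability at least $1/2$. Each possible outcome is wrong for at least one of $U(x)=x$ and $U(x)=-x$. For one of these two LMIs, the algorithm therefore fails with probability at least $1/4$, given that the first $\lfloor2\overline k\rfloor$ samples are not informative. Thus $(1-\epsilon)^{2\overline k}\le4\delta$, and $\epsilon\overline k\ge c\ln(1/\delta)$.

The average of the three bounds gives the theorem. □

## F. Proof of Theorem 14

(a) With $C$ large, we have $K\ge8C_1$. Put $r=D\sqrt{8C_1/K}\le D$ and $R=2D$. Suppose that $f(x)>f(x^*)+Gr$ at each of the first $K$ candidates. A subgradient $d$ at such a point is nonzero, and
$$d^{\mathrm T}\Big(x^*+\frac{rd}{\|d\|}-x\Big)\le f\Big(x^*+\frac{rd}{\|d\|}\Big)-f(x)<0 .$$
All $K$ cuts thus satisfy (1). Since $|\ln r|\le|\ln D|+\ln K$, the proof of Theorem 8 (a) gives
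$$K\le M(r,R)\le\frac K2+C_1\ln(2+|\ln D|)+C_1\ln(1+\ln K).$$
This is false for $K\ge C\ln(2+|\ln D|)$ when $C$ is large enough. Hence some candidate has $f(x)\le f(x^*)+Gr$.

(b) Put $L=3^K+1$ and $B=4L$. For $q=1,\dots,L$, define
$$f_q(t)=\max\Big\{-t,\ \max_{q\le i\le L}\big(it/L-B^i\big)\Big\},$$
and return the right derivative as the subgradient. The function is convex and $1$-Lipschitz. Its minimizer is $D=B^q/(1+q/L)$ and its minimum is $-D$. An error below $D/2$ requires $B^q/4<t<B^{q+1}/4$, and these intervals are disjoint.

Near any $t\le B^q/4$, the function $f_q$ equals $-t$. If $q<L$ and $t\ge B^{q+2}/4$, the term $i=q+1$ exceeds the term $i=q$, so $f_q$ and $f_{q+1}$ agree near $t$. Thus, at a point with $B^k/4<t\le B^{k+1}/4$, the result depends only on whether $q<k$, $q=k$, or $q>k$. At $t\le0$ it does not depend on $q$.

The algorithm has at most $3^K<L$ possible outputs, so its error is at least $D/2$ for some $q$. Finally, $1\le D\le B^L$ gives $\ln(2+\ln D)\le CK$. □
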